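\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{{\rm Regret}}

\title{The Limits of the Information Ratio in Semi-Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Russo and Van Roy used the information ratio to bound the regret of Thompson sampling in semi-bandit problems with independent components and linear rewards. We determine how far their method and their bound extend to nonlinear rewards. The method becomes exponentially loose, whatever learning target is used, and information-directed sampling can incur exponentially more regret than Thompson sampling. The bound nevertheless holds, with the same leading constant, for every reward with bounded differences and every prior over product distributions. A matching lower bound shows that no policy can improve that constant.
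\end{abstract}

\section{Introduction}

In many sequential decision problems an action is assembled from components, such as the links of a route or the projects in a portfolio. The decision-maker sees how each selected component performs and earns a reward that depends on all of them. There may be exponentially many actions, so good performance requires carrying what is learned from one action over to others.

\citet{rvr16} explained how Thompson sampling does this. They compared the squared expected regret of a period with the information gained in that period about the optimal action, and called the quotient the {\it information ratio}. A uniform bound on this ratio gives a regret bound that scales with the entropy of the optimal action. When the ratio or the entropy is too large, later work has repaired the argument by measuring information about a different random variable, called a {\it learning target}.

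We show that this repair is not always available, and that it fails in the semi-bandit model of \citet{rvr16} as soon as rewards may be nonlinear. An observation can be nearly worthless when it is made and become informative only in combination with later ones. Thompson sampling benefits from such observations, but a single-period ratio does not register them. We then find the true worst-case regret in this model, including its leading constant.

\subsection{Preview of Results}

There are $d$ components, and an action reveals at most $m$ of them. Changing the outcome of one component changes the reward by at most $c$. The bound of \citet[Propositions 1 and 6]{rvr16} on the expected regret of Thompson sampling over $T$ periods is
\begin{equation}\label{eq:rvr}
c\sqrt{\frac{d\,H(A^*)\,T}{2}},
\end{equation}
where $H(A^*)$ is the entropy of the optimal action. In their setting the reward is $c=1/m$ times the sum of the selected outcomes, and the components are independent given any history. The latter holds when they are independent under the true model and their distributions are independent under the prior. We keep only independence under the true model, and allow any reward function. Write $K=\binom dm$.

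\paragraph{The information ratio is exponentially loose.} There is a problem in which every learning target leads to a regret bound of at least $\sqrt{KT}/4$ (Proposition \ref{prop:targets}). This is the rate for $K$ unrelated actions. The failure also affects algorithms. In a problem with an independent prior, Thompson sampling has total regret at most $d+1$, while the policy that minimizes the information ratio has linear regret for order $K/\log K$ periods (Proposition \ref{prop:ids}).

\paragraph{The bound remains true.} For every prior, every reward function and every $\eta\in(0,1/2]$, the regret of Thompson sampling is at most $1+4\eta$ times \eqref{eq:rvr}, plus $cd(\eta^{-3}+3+2\log T)$ (Proposition \ref{prop:upper}). For $c=1$ and $K$ actions with $m=d/2$, this is $O(d\sqrt T)$, against $2^{\Omega(d)}\sqrt T$ from the information ratio.

\paragraph{No further improvement is possible.} Suppose $\sqrt d\ll m\le d/2$ and $T\ge d$. Over problems with $K$ actions, the worst-case regret of Thompson sampling and that of the Bayes-optimal policy are both
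\[
(1+o(1))\,c\sqrt{\tfrac12\, dT\log\tbinom dm}
\]
(Corollary \ref{cor:sharp}). In particular, the factor $\sqrt{\log(d/m)}$ that separated \eqref{eq:rvr} from the lower bound for linear rewards is necessary in this class. For smaller action sets, the constant is optimal already with linear rewards (Proposition \ref{prop:linear}).

\subsection{Related Work}

Learning targets other than $A^*$ include a compressed parameter \citep{dong18}, a satisficing action \citep{rvr22} and the model itself \citep{neu22}. General targets are treated by \citet{lu23} and \citet{xu26}. Information-directed sampling, which minimizes the ratio in each period, is due to \citet{rvr18}.

The closest negative result is that of \citet{foster22}. They relate the worst-case information ratio for the optimal action to the complexity of the convex hull of the model class, which is exponential for tabular Markov decision processes. In that example the model is a target that restores polynomial bounds \citep{hao22}. Proposition \ref{prop:targets} excludes all targets at once. Both of our examples use additive secret sharing, a standard cryptographic device.

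For linear rewards, \citet{bubeck20} allow arbitrary dependence among components. They replace $H(A^*)$ by a sum of coordinate entropies, which can be about $m$ times larger. The minimax regret for linear rewards is of order $c\sqrt{mdT}$ \citep{audibert14}. For rewards that depend on the entire distributions of independent components, \citet{chen16} obtain frequentist regret $O(\sqrt{mdT\log T})$ by a confidence-bound algorithm, assuming rewards are bounded and monotone. \citet{wang18} study Thompson sampling when the expected reward is a Lipschitz function of the component means. We know of no earlier entropy bound, or sharp constant, for general rewards. The lower bound closest to ours is that of \citet{chen24}, who determine the order of the regret when actions form disjoint groups with full feedback inside each group.

Our upper bound draws on several existing ideas. Inserting an estimate into the regret of Thompson sampling is the method of \citet{rvr14}, and bounding selection bias by mutual information is due to \citet{russozou16}. Information ratios spanning several periods appear in \citet{lu23}. Our weights resemble the stick-breaking weights of \citet{hadad21}. Here they serve to keep a {\it nonlinear} plug-in estimate a martingale under adaptive sampling.

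\section{Problem Formulation}

The action set $\A$ is finite, and each action $a$ has a support $S_a\subset[d]=\{1,\dots,d\}$. In period $t$ the components have outcomes $\theta_t=(\theta_{t,1},\dots,\theta_{t,d})$, each taking values in a Borel subset of a Euclidean space. The true model $p^*$ is drawn from a known prior, and given $p^*$ the vectors $\theta_t$ are iid with law $p^*$. Action $a$ reveals $Y_{t,a}=(\theta_{t,i}:i\in S_a)$ and earns $R_a(Y_{t,a})$, where $R_a$ is a known measurable function. Let $p_i^*$ be the law of component $i$.

\begin{assumption}\label{as:ind}
For each $a$, the outcomes $(\theta_{t,i}:i\in S_a)$ are independent given $p^*$.
\end{assumption}
\begin{assumption}\label{as:bd}
Changing a single argument of $R_a$ changes its value by at most $c$.
\end{assumption}

Any rewards with values in $[0,1]$ satisfy Assumption \ref{as:bd} with $c=1$. The laws $p_1^*,\dots,p_d^*$ may be arbitrarily dependent under the prior.

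For probability measures $q=(q_1,\dots,q_d)$, let $\mu_a(q)$ be the mean of $R_a$ under $\bigotimes_{i\in S_a}q_i$, and abbreviate $\mu_a=\mu_a(p_1^*,\dots,p_d^*)$. The optimal action $A^*\in\arg\max_a\mu_a$ is a function of $p^*$. A policy $\pi$ that selects $A_1,A_2,\dots$ has expected regret
\[
\E[\Reg(T,\pi)]=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\E[\mu_{A^*}-\mu_{A_t}].
\]

\paragraph{Policies:} Let $\F_t$ be the history of actions and observations before period $t$. The action $A_t$ is a function of $\F_t$ and independent randomness. Thompson sampling, $\pi^{\rm TS}$, is defined by $\Prob(A_t=a\mid\F_t)=\Prob(A^*=a\mid\F_t)$. Under this policy $(A_t,\F_t)$ and $(A^*,\F_t)$ have the same law, a property we call {\it probability matching}.

\paragraph{Learning targets:} A learning target is any random variable $\chi$ that, given $p^*$, is independent of the outcomes and of the policy's randomness. Its information ratio is
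\[
\Gamma_t(\chi)=\frac{\E[\mu_{A^*}-\mu_{A_t}\mid\F_t]^2}{I_t\left(\chi;(A_t,Y_{t,A_t})\right)},
\]
where $I_t$ is mutual information under the posterior. If $\Gamma_t(\chi)\le\overline\Gamma$ almost surely for all $t$, the proof of \citet[Proposition 1]{rvr16} gives
\begin{equation}\label{eq:method}
\E[\Reg(T,\pi)]\le\sqrt{\overline\Gamma\, I(\chi;p^*)\,T}.
\end{equation}
Information-directed sampling, $\pi^{\rm IDS}$, draws $A_t$ from a distribution that minimizes $\Gamma_t(A^*)$.

\section{Basic Facts}

Logarithms are natural. We use the chain rule, the data processing inequality and Pinsker's inequality freely. The first fact below follows from the chain rule, and the second from the Donsker--Varadhan formula \citep{gray11}. The third is due to \citet{mcdiarmid89}.

\begin{fact}\label{f:super}
If $Z_1,\dots,Z_r$ are independent given $W$, then $\sum_k I(X;Z_k\mid W)\le I(X;(Z_1,\dots,Z_r)\mid W)$.
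\end{fact}
\begin{fact}\label{f:dv}
Let $A$ take finitely many values. If $f$ is bounded and $\E\, e^{f(a,Z)}\le1$ for each fixed $a$, then $\E f(A,Z)\le I(A;Z)$.
\end{fact}
\begin{fact}\label{f:mcd}
Let $f$ be a function of independent random variables that changes by at most $c_i$ when the $i$th is changed. Then $\E\, e^{\lambda(f-\E f)}\le\exp(\lambda^2\sum_ic_i^2/8)$ for all $\lambda$.
\end{fact}

The remaining two facts are proved in Appendix \ref{app:facts}.

\begin{fact}\label{f:indicator}
If $A^*$ is uniform on at least two points, then $\sum_aI(\chi;\one\{A^*=a\})\le3I(\chi;A^*)$ for every $\chi$.
\end{fact}
\begin{fact}\label{f:walk}
Consider iid bits with mean $\frac12+\epsilon$. Let $\ell(k)$ be the likelihood ratio of the first $k$ of them against fair bits, and let $\sigma$ be the first $k$ with $\ell(k)>\Lambda$.
\begin{enumerate}
\item[(i)] $\Prob(\sigma\le n)\le e^{4\epsilon^2n}/\Lambda$.
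\item[(ii)] Fix $\eta\in(0,\frac12)$. If $\log\Lambda=(1-\eta)h$ and $2\epsilon^2n=(1-2\eta)h$, with $h\to\infty$ and $\epsilon\to0$, then $\Prob(\sigma\le n)\to0$.
\end{enumerate}
\end{fact}

\section{Lower Bounds on the Information Ratio}

\subsection{Arbitrary Learning Targets}

Our first example splits the reward of each action into shares held by its components. The shares reveal nothing until all of them are present. They are also spread over many pages, only one of which is displayed at a time. This prevents a small target from predicting them.

\begin{proposition}\label{prop:targets}
Let $1\le m<d$ and $K=\binom dm$. There is a problem satisfying Assumptions \ref{as:ind} and \ref{as:bd} with $c=1$, whose actions are the $m$-subsets of $[d]$, in which Thompson sampling has $\Delta_1\ge1/2$ and
\[
I\left(\chi;(A_1,Y_{1,A_1})\right)\le\frac4K\,I(\chi;p^*)
\]
for every learning target $\chi$. Hence the right side of \eqref{eq:method} is always at least $\sqrt{KT}/4$.
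\end{proposition}
\begin{proof}
Let $S_a=a$ and $r=mK$, and draw $A^*$ uniformly. For each action $b$ and each index vector $y\in[r]^b$, independently draw a {\it group} of $m$ bits $(F_{b,i}(y):i\in b)$, uniformly subject to
\[
\sum_{i\in b}F_{b,i}(y)=\one\{b=A^*\}\pmod 2 .
\]
The $l$th {\it page} of component $i$ is $P_i(l)=(F_{b,i}(y): b\ni i,\ y_i=l)$. Under $p^*$, each component independently draws $x_i$ uniformly from $[r]$ and outputs $\theta_i=(x_i,P_i(x_i))$. The reward of $a$ is $\sum_{i\in a}F_{a,i}(x_a)$ modulo 2, where $x_a=(x_i:i\in a)$. It can be read from the displayed pages, and it equals $G_a:=\one\{a=A^*\}$. Thus $\Delta_1=1-1/K$.

Fix $a=\{i_1,\dots,i_m\}$ and let $Z_k=(G_a,\theta_{i_1},\dots,\theta_{i_{k-1}})$. We claim that the $r$ pages of $i_k$ are independent given $Z_k$. Condition also on $A^*$. The groups remain independent, and component $i_k$ holds at most one bit of each. That bit is uniform unless the other $m-1$ bits of its group have been displayed. This requires $k=m$ and $b=a$, and then the bit is determined by $Z_k$. So the bits of $i_k$ are independent, with laws that depend only on $Z_k$. Distinct pages consist of distinct bits, which proves the claim. Now,
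\[
I(\chi;\theta_{i_k}\mid Z_k)\overset{(a)}=\frac1r\sum_{l=1}^rI(\chi;P_{i_k}(l)\mid Z_k)\overset{(b)}\le\frac1rI(\chi;p^*\mid Z_k)\overset{(c)}\le\frac1rI(\chi;p^*),
\]
where (a) holds because $x_{i_k}$ is independent of $(\chi,p^*,Z_k)$, (b) follows from Fact \ref{f:super} since $p^*$ determines the pages, and (c) holds because $\chi$ and $Z_k$ are independent given $p^*$.

The chain rule gives $I(\chi;Y_{1,a})\le I(\chi;G_a)+I(\chi;p^*)/K$. Since $A_1$ is uniform and independent of everything else, Fact \ref{f:indicator} yields
\[
I\left(\chi;(A_1,Y_{1,A_1})\right)\le\frac3KI(\chi;A^*)+\frac1KI(\chi;p^*)\le\frac4KI(\chi;p^*).
\]
Any finite $\overline\Gamma\ge\Gamma_1(\chi)$ therefore satisfies $\overline\Gamma I(\chi;p^*)\ge K/16$.
\end{proof}

This is the largest possible obstruction up to a logarithm, because $\chi=A^*$ achieves $\overline\Gamma I(\chi;p^*)\le\frac12K\log K$ in every problem with $K$ actions and rewards in $[0,1]$ \citep[Proposition 3]{rvr16}. Rate-distortion versions of \eqref{eq:method} subtract a tolerance $D$ from the regret in the numerator and add $DT$ to the bound. They fare no better: either $D\ge1/4$, or the numerator is at least $1/16$.

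\subsection{Independent Priors and Information-Directed Sampling}

The next example satisfies the independence assumption of \citet{rvr16} in full. It shows that a policy which minimizes the information ratio can pay an exponential price.

\begin{proposition}\label{prop:ids}
Suppose $K=\binom dm\ge20$. There is a problem with rewards in $[0,1]$ and $d+1$ components, independent both given $p^*$ and under the prior, in which
\begin{enumerate}
\item[(i)] every policy has $\Gamma_1(A^*)\ge K/(50\log(K+1))$;
\item[(ii)] $\E[\Reg(T,\pi^{\rm IDS})]\ge T/10$ for all $T\le K/(2\log(K+1))$;
\item[(iii)] $\E[\Reg(T,\pi^{\rm TS})]\le d+1$ for all $T$.
\end{enumerate}
\end{proposition}
\begin{proof}
For each $m$-subset $b\subset[d]$ and each $i\in b$, draw $u_{b,i}$ independently and uniformly from $[0,1)$. Component $i$ always outputs $(u_{b,i}:b\ni i)$. The scores $v_b=\sum_{i\in b}u_{b,i} \bmod 1$ are iid uniform. An additional component $0$ holds an independent fair bit $J$. In each period it displays $J$ with probability $q=2\log(K+1)/K$, and a blank otherwise.

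There is a safe action $o$ with support $\{0\}$ and reward $3/4$. For each $b$ and $j\in\{0,1\}$ there is an action $(b,j)$ with support $b\cup\{0\}$. Its reward is $0$ if component $0$ displays $1-j$, and $v_b$ otherwise. Let $B^*$ be the set with the highest score if that score exceeds $3/4$, and $o$ otherwise. Then $A^*$ is $(B^*,J)$ or $o$, respectively.

Let $\delta_a$ and $I_a$ be the expected regret of $a$ and its information about $A^*$ under the prior. The highest score has mean $K/(K+1)$, so
\[
\tfrac15\le\delta_o\le\tfrac14,\qquad \delta_{(b,j)}\ge\delta_o+\tfrac14\ge2\delta_o .
\]
Also $I_o=q(1-(3/4)^K)\log2\in[q/2,q]$. Every $b'\ne b$ has a share outside $b$, so the outputs of the components in $b$ are independent of $(v_{b'}:b'\neq b)$. Since component $0$ and $J$ are independent of all shares,
\[
I_{(b,j)}\le I_o+I(B^*;v_b)\overset{(a)}\le I_o+\frac{\log(K+1)}K\le2I_o,
\]
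where (a) follows from Fact \ref{f:super} and symmetry among the scores.

A distribution that puts mass $x$ outside $o$ therefore has information ratio at least $(1+x)\delta_o^2/I_o$. The unique minimizer plays $o$, and its ratio is at least $1/(25q)$. This proves (i). A blank leaves the posterior unchanged, so $\pi^{\rm IDS}$ plays $o$ until $J$ is displayed. Its regret is at least $\frac15\sum_{t\le T}(1-q)^{t-1}\ge T/10$ when $T\le1/q$, which proves (ii).

For (iii), define an $\F_t$-measurable upper bound $U_t(a)\ge\mu_a$ as follows. Let $U_t(o)=3/4$. Let $U_t(b,j)$ be $1$ if some component of $b$ is unseen, $v_b$ if all have been seen but $J$ has not, and $\mu_{(b,j)}$ otherwise. By probability matching,
\[
\Delta_t\le\E[U_t(A^*)-\mu_{A_t}]=\E[U_t(A_t)-\mu_{A_t}].
\]
At most $d$ periods reveal a new component of $[d]$, and each contributes at most $1$. Every other period contributes at most $q$ until $J$ is displayed, and $0$ afterwards. The expected wait for $J$ is $1/q$.
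\end{proof}

\section{A General Regret Bound}

Although the regret of a period is not controlled by the information gained in that period, it is controlled by the average information gained over a preceding window. Let
\[
g_t=\E\left[I_t\left(A^*;(A_t,Y_{t,A_t})\right)\right],
\]
so that $\sum_tg_t\le H(A^*)$ by the chain rule.

\begin{proposition}\label{prop:window}
Under Assumptions \ref{as:ind} and \ref{as:bd}, for all $1\le N<t$ and $\eta\in(0,1)$, Thompson sampling satisfies
\[
\Delta_t\le c\sqrt{\frac{d}{2(1-\eta)}\cdot\frac1N\sum_{s=t-N}^{t-1}g_s}\;+\;\frac{cd}{2\eta(1-\eta)N}.
\]
\end{proposition}

The proof estimates each $p_i^*$ by importance weighting, and stops once the weights add up to one. The estimates are then probability measures, so Assumption \ref{as:bd} applies to them.

\begin{proof}
Both assumptions continue to hold under any posterior. By conditioning on $\F_{t-N}$ and applying Jensen's inequality, we may assume $t=N+1$. Write $A=A_{N+1}$, $n=(1-\eta)N$ and $\mathcal I=I(A^*;\F_{N+1})=\sum_{s\le N}g_s$.

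\medskip\noindent{\it Weights.} Let $\alpha_{s,i}=\Prob(i\in S_{A^*}\mid\F_s)$ and $X_{s,i}=\one\{i\in S_{A_s}\}/\alpha_{s,i}$, with $0/0=0$. Starting from $r_{0,i}=1$, set
\[
w_{s,i}=\min\{r_{s-1,i},\,X_{s,i}/n\},\qquad r_{s,i}=r_{s-1,i}-w_{s,i}.
\]
The weight $w_{s,i}$ is determined by $(\F_s,A_s)$ and vanishes unless $\theta_{s,i}$ is observed. With $\delta_x$ denoting a point mass, define the probability measures
\[
q^s_i=\sum_{k\le s}w_{k,i}\,\delta_{\theta_{k,i}}+r_{s,i}\,p_i^*,
\]
and let
\[
M_a=\mu_a(q^N)-\mu_a,\qquad V_a=\sum_{i\in S_a}\sum_{s\le N}w_{s,i}^2,\qquad \rho_a=\sum_{i\in S_a}r_{N,i}.
\]
Let $\hat\mu_a$ be obtained from $\mu_a(q^N)$ by replacing each $p_i^*$ in $q_i^N$ with a fixed point mass. Making these replacements one at a time shows that $|\hat\mu_a-\mu_a(q^N)|\le c\rho_a$. The quantities $\hat\mu_a$, $V_a$ and $\rho_a$ are $\F_{N+1}$-measurable. Probability matching therefore gives
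\begin{equation}\label{eq:decomp}
\Delta_{N+1}=\E[\mu_{A^*}-\hat\mu_{A^*}]+\E[\hat\mu_A-\mu_A]\le-\E M_{A^*}+\E M_A+2c\,\E\rho_{A^*}.
\end{equation}

\medskip\noindent{\it The martingale terms.} Fix $a$ and condition on $(p^*,\F_s,A_s)$. The random measures $(q_i^s:i\in S_a)$ are independent by Assumption \ref{as:ind}, and have means $q_i^{s-1}$. Since $\mu_a(\cdot)$ is multilinear, $\mu_a(q^s)$ has conditional mean $\mu_a(q^{s-1})$. Hence $\E[M_a\mid p^*]=0$, and so $\E M_{A^*}=0$.

Changing $\theta_{s,i}$ changes $\mu_a(q^s)$ by at most $cw_{s,i}$. Applying Fact \ref{f:mcd} conditionally in each period gives
\[
\E\exp\left(\lambda M_a-\lambda^2c^2V_a/8\right)\le1\qquad\text{for all }\lambda>0.
\]
The exponent is a bounded function of $a$ and $Z=(p^*,\F_{N+1})$. Given the history, $A$ is independent of $p^*$, so $I(A;Z)=I(A;\F_{N+1})=\mathcal I$. By Fact \ref{f:dv}, $\E M_A\le\mathcal I/\lambda+\lambda c^2\E V_A/8$. Moreover,
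\[
\E V_A\overset{(a)}=\E V_{A^*}\overset{(b)}=\sum_{i=1}^d\sum_{s\le N}\E[\alpha_{s,i}w_{s,i}^2]\overset{(c)}\le\frac1n\sum_{i=1}^d\E\sum_{s\le N}w_{s,i}\le\frac dn,
\]
where (a) is probability matching, (b) holds because $A^*$ and $A_s$ are independent given $\F_s$, and (c) uses $\alpha_{s,i}w_{s,i}\le1/n$. Optimizing over $\lambda$ yields
\begin{equation}\label{eq:mart}
\E M_A\le c\sqrt{\frac{d\,\mathcal I}{2n}}.
\end{equation}

\medskip\noindent{\it The unused weight.} Let $D_i=\one\{i\in S_{A^*}\}\sum_{s\le N}(1-X_{s,i})$. On the event $i\in S_{A^*}$ we have $\alpha_{s,i}>0$ almost surely, and given $(p^*,\F_s)$ the variable $X_{s,i}$ has mean $1$ and variance at most $1/\alpha_{s,i}$. So $D_i$ is a sum of martingale differences, and
\[
\E D_i^2\le\sum_{s\le N}\E\left[\one\{i\in S_{A^*}\}/\alpha_{s,i}\right]\le N.
\]
On the same event, the inequality $(x-b)_+\le x^2/(4b)$ for $b>0$ gives
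\[
r_{N,i}=\Big(1-\frac1n\sum_{s\le N}X_{s,i}\Big)_+=\frac{(D_i-\eta N)_+}{n}\le\frac{D_i^2}{4\eta Nn}.
\]
Thus $\E\rho_{A^*}\le d/(4\eta n)$. Substituting this and \eqref{eq:mart} into \eqref{eq:decomp} completes the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
Under Assumptions \ref{as:ind} and \ref{as:bd}, for every $T$ and $\eta\in(0,1/2]$,
\[
\E[\Reg(T,\pi^{\rm TS})]\le(1+4\eta)\,c\sqrt{\frac{d\,H(A^*)\,T}{2}}+cd\left(\eta^{-3}+3+2\log T\right).
\]
\end{proposition}
\begin{proof}
Write $H=H(A^*)$ and $N=\lceil\eta^2T\rceil$. Each $\mu_a$ lies in a fixed interval of length $cd$, and $A_1$ has the law of $A^*$, so $\Delta_1\le cd$. For $2\le t\le N$, apply Proposition \ref{prop:window} with window $t-1$ and parameter $1/2$. This gives
\[
\sum_{t\le N}\Delta_t\le cd+\sum_{k=1}^{N-1}\left(c\sqrt{\frac{dH}k}+\frac{2cd}k\right)\le2\eta c\sqrt{dHT}+cd(3+2\log T).
\]
For $t>N$, apply it with window $N$ and parameter $\eta$. Each $g_s$ lies in at most $N$ windows, so the window averages sum to at most $H$. By the Cauchy--Schwarz inequality,
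\[
\sum_{t=N+1}^T\Delta_t\le c\sqrt{\frac{dHT}{2(1-\eta)}}+\frac{cdT}{2\eta(1-\eta)N}\le(1+\eta)\,c\sqrt{\frac{dHT}2}+\frac{cd}{\eta^3}.
\]
Add the two bounds and use $1+2\sqrt2<4$.
\end{proof}

\section{Matching Lower Bounds on Regret}

All problems in the next two subsections satisfy Assumptions \ref{as:ind} and \ref{as:bd}. In each, $S_a=a$ and $A^*$ is uniform, so $H(A^*)=\log|\A|$. Limits are taken along any sequence of parameters satisfying the stated conditions.

\subsection{All Subsets as Actions}

\begin{proposition}\label{prop:lower}
Let $2\le m\le d/2$ and $K=\binom dm$. In each of the following cases there is a problem, whose actions are the $m$-subsets of $[d]$, in which every policy $\pi$ satisfies the stated bound.
\begin{enumerate}
\item[(i)] If $m^2/d\to\infty$ and $T\ge d$, then $\E[\Reg(T,\pi)]\ge(1-o(1))\,c\sqrt{\frac12dT\log K}$.
\item[(ii)] If $d$ exceeds an absolute constant and $T\ge(d/m^2)\log K$, then $\E[\Reg(T,\pi)]\ge\frac{c}{40}\sqrt{dT\log K}$.
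\end{enumerate}
\end{proposition}

A typical action shares $m^2/d$ components with $A^*$. The main step is to show that no policy can raise this overlap before it has nearly identified $A^*$.

\begin{proof}
Component $i$ outputs one bit $\theta_{i,b}$ for each action $b\ni i$, and $R_a=c\sum_{i\in a}\theta_{i,a}$. All bits are independent. Under $\Prob_0$ they are fair. Under $\Prob_a$ the bits $(\theta_{i,a}:i\in a)$ have mean $\frac12+\epsilon$ and the rest are fair. The prior is uniform on the models $\Prob_a$. Every action other than $A^*$ then has regret $cm\epsilon$.

Fix a policy. We may regard the observed bits with second index $b$ as read in order from a tape belonging to $b$. Let $N_i$ be the number of periods in which component $i$ is observed. Then $\tau_b=\sum_{i\in b}N_i$ bits are read from tape $b$. Let $\ell_b$ and $\sigma_b$ be defined for that tape as in Fact \ref{f:walk}, with a threshold $\Lambda\ge1$, and put
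\[
L_b=\ell_b(\min\{\sigma_b,\tau_b\})\in[0,2\Lambda].
\]
For $\mathcal B\subset\A$, consider the law under which each tape $b\in\mathcal B$ is biased up to position $\sigma_b$ and fair afterwards, while all other tapes are fair. Under this law the history has density $\prod_{b\in\mathcal B}L_b$ with respect to $\Prob_0$. Hence
\begin{equation}\label{eq:product}
\E_0\prod_{b\in\mathcal B}L_b=1\qquad\text{for every }\mathcal B\subset\A .
\end{equation}
In particular, under $\Prob_0$ the $L_b$ are uncorrelated, with mean $1$ and variance at most $2\Lambda$.

Let $\mathbb Q_a$ be the law for $\mathcal B=\{a\}$. On the event $\tau_a<\sigma_a$, the laws $\Prob_a$ and $\mathbb Q_a$ have the same density, and it is at most $\Lambda$. They therefore give the complementary event the same probability. For every $t\le T$ and $n>0$,
\[
\Prob_a(A_t=a)\le\Lambda\,\Prob_0(A_t=a)+\mathbb Q_a(\tau_a>n)+\Prob(\sigma\le n).
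\]
Averaging over $a$ and summing over $t$ gives
\begin{equation}\label{eq:master}
\E[\Reg(T,\pi)]\ge cm\epsilon T\left(1-\frac\Lambda K-\Prob(\sigma\le n)-\frac1K\sum_a\mathbb Q_a(\tau_a>n)\right).
\end{equation}
Write $\bar\tau=m^2T/d$.

\medskip\noindent{\it Part (i).} Fix $\eta\in(0,\frac12)$. Take $\Lambda=K^{1-\eta}$, $n=(1+\eta)\bar\tau$ and $2\epsilon^2n=(1-2\eta)\log K$. Since $n\ge m^2$ and $\log K\le m\log d$, we have $\epsilon\to0$. By Fact \ref{f:walk}(ii), $\Prob(\sigma\le n)\to0$.

Let $z_a\in\mathbb R^d$ have entries $\one\{i\in a\}-m/d$, and let $\mathbf N=(N_1,\dots,N_d)$. Since $\sum_iN_i=mT$ and $N_i\le T$, we have $\tau_a-\bar\tau=\mathbf N^\top z_a$ and $\|\mathbf N\|^2\le mT^2$. Define
\[
C=\frac1K\sum_az_az_a^\top,\qquad \hat C=\frac1K\sum_aL_az_az_a^\top .
\]
By symmetry, the nonzero eigenvalues of $C$ equal $m(d-m)/(d(d-1))\le m/d$. Because the $L_a$ are uncorrelated and $\|z_a\|^2\le m$, we have $\E_0\|\hat C-C\|_{\rm F}^2\le2\Lambda m^2/K$. Chebyshev's inequality now gives
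\[
\frac1K\sum_a\mathbb Q_a(\tau_a>n)\le\frac{\E_0[\mathbf N^\top\hat C\mathbf N]}{\eta^2\bar\tau^2}\le\frac1{\eta^2}\left(\frac d{m^2}+\frac{d^2}{m^2}\sqrt{2K^{-\eta}}\right).
\]
This tends to zero, since $K\ge2^m$ and $d=o(m^2)$. By \eqref{eq:master}, the regret is at least
\[
(1-o(1))\sqrt{\frac{1-2\eta}{1+\eta}}\;c\sqrt{\tfrac12dT\log K}.
\]
Letting $\eta\to0$ sufficiently slowly proves (i).

\medskip\noindent{\it Part (ii).} Take $\Lambda=K^{1/4}$, $n=12\bar\tau$ and $\epsilon^2=\log K/(384\bar\tau)\le1/384$. By Fact \ref{f:walk}(i), $\Prob(\sigma\le n)\le K^{-1/8}$.

Let $W_i=\sum_{a\ni i}L_a$, a sum of $Km/d$ terms. Use $e^x\le1+(e-1)x$ on $[0,1]$, expand the product, and apply \eqref{eq:product}. This gives
\[
\E_0\,e^{W_i/(2\Lambda)}\le\Big(1+\frac{e-1}{2\Lambda}\Big)^{Km/d},\qquad\text{so}\qquad \E_0\max_iW_i\le2\Lambda\log d+(e-1)\frac{Km}d .
\]
Since $K\ge\binom d2$, the last expression is at most $3Km/d$ for large $d$. Hence
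\[
\frac1K\sum_a\E_0[L_a\tau_a]=\frac1K\,\E_0\sum_iN_iW_i\le3\bar\tau .
\]
By Markov's inequality, the last term in \eqref{eq:master} is at most $1/4$. For large $d$ the regret is therefore at least $cm\epsilon T/2\ge c\sqrt{dT\log K}/40$.
\end{proof}

\begin{cor}\label{cor:sharp}
Suppose $m\le d/2$, $m^2/d\to\infty$ and $T\ge d$. Consider all problems satisfying Assumptions \ref{as:ind} and \ref{as:bd} whose actions are $m$-subsets of $[d]$. The largest expected regret of Thompson sampling, and that of the Bayes-optimal policy, both equal
\[
(1+o(1))\,c\sqrt{\tfrac12\,dT\log\tbinom dm}.
\]
\end{cor}
\begin{proof}
Combine Proposition \ref{prop:lower}(i) with Proposition \ref{prop:upper}, letting $\eta\to0$ slowly. The additive term is negligible because $d\log^2T/(T\log K)\le\log^2d/\log K\to0$.
\end{proof}

\subsection{Linear Rewards}

With linear rewards, regret of order $c\sqrt{mdT}$ is always achievable, so \eqref{eq:rvr} cannot be sharp when $H(A^*)\gg m$. It is sharp at smaller entropies. The proof is in Appendix \ref{app:linear}.

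\begin{proposition}\label{prop:linear}
Let $k$ be an integer. Suppose $m/d\to0$, $\log k/\log(d/m)\to\infty$ and $\log k=o(m^2/d)$. There is a problem with $k$ actions of size $m$, binary components and rewards $R_a=c\sum_{i\in a}\theta_i$, in which every policy has
\[
\E[\Reg(T,\pi)]\ge(1-o(1))\,c\sqrt{\tfrac12\,dT\log k}.
\]
\end{proposition}

For $T\ge d^2$, this matches Proposition \ref{prop:upper}.

\subsection{The Additive Term and the Independence Assumption}

An additive term of order $cd$ is needed in Proposition \ref{prop:upper}. Take $k=d/m\ge2$ disjoint actions with linear rewards. Let the components of one uniformly chosen action always equal $1$, and all others $0$. In $T=k$ periods any policy makes at least $(k-1)/2$ mistakes on average, so its regret is at least $c(d-m)/2$. The value of \eqref{eq:rvr} is only $cd\sqrt{\log k/(2m)}$.

Assumption \ref{as:ind} requires only $m$-wise independence, and $(m-1)$-wise independence would not suffice. Let $\theta_t$ be uniform on $\{0,1\}^d$, except that the parity of a hidden $m$-set $A^*$ is biased. Let $R_a$ be $c$ times the parity of $a$. Every other $m$-set sees uniform bits, so this is the standard hard instance of a bandit with $\binom dm$ arms. For a suitable bias and $T\ge\binom dm$, every policy has regret $\Omega\big(c\sqrt{\binom dmT}\big)$ \citep{auer02}.

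\section{Conclusion}

The semi-bandit bound of \citet{rvr16} describes a much larger class of problems than the one for which it was derived. In that class it is exact to leading order when $\sqrt d\ll m\le d/2$, and Thompson sampling is asymptotically optimal in the worst case. Yet no uniform bound on a single-period information ratio can establish this through \eqref{eq:method}, and minimizing the ratio for the optimal action can be exponentially worse than sampling from the posterior.

Two questions about constants remain open. For $2\le m=O(\sqrt d)$ we determine the worst-case regret at long horizons only up to a constant factor. Also, the priors in Propositions \ref{prop:lower} and \ref{prop:linear} couple the components, so a smaller constant may be possible when rewards are linear and the prior is independent as well.

\appendix

\section{Proofs of Facts \ref{f:indicator} and \ref{f:walk}}\label{app:facts}

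\begin{proof}[Proof of Fact \ref{f:indicator}]
Let $u\le1/2$ be the prior probability of each point. Let $q$ be the law of $A^*$ given $\chi$, and let $D$ and $v$ be its Kullback--Leibler divergence and total variation distance from the uniform law. The sum in the statement is the expectation of
\[
D+\sum_a(1-q_a)\log\frac{1-q_a}{1-u}\overset{(a)}\le D+\sum_a\frac{(q_a-u)^2}{1-u}\overset{(b)}\le D+4v^2\overset{(c)}\le3D.
\]
Here (a) uses $\log x\le x-1$ and $\sum_a(q_a-u)=0$, (b) uses $|q_a-u|\le v$ and $\sum_a|q_a-u|=2v$, and (c) is Pinsker's inequality. Finally, $\E D=I(\chi;A^*)$.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:walk}]
Each factor of $\ell$ has mean $1+4\epsilon^2$, so (i) is Doob's maximal inequality. In (ii), the increments of $\log\ell$ are iid with mean $(2+o(1))\epsilon^2$ and variance $O(\epsilon^2)$. To cross $\log\Lambda$ within $n$ steps, the centered walk must exceed $(\eta-o(1))h$. Its variance is $O(h)$, so by Kolmogorov's inequality this has probability $O(1/(\eta^2h))$.
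\end{proof}

\section{Proof of Proposition \ref{prop:linear}}\label{app:linear}

Fix $\eta\in(0,\frac12)$ and draw $k$ independent uniform $m$-subsets. By the Chernoff bound for sampling without replacement, a given pair shares more than $(1+\eta)m^2/d$ components with probability at most $\exp(-\eta^2m^2/(3d))$. Since $\log k=o(m^2/d)$, eventually there is a family $\A$ in which no pair does.

Under $\Prob_a$, let the components be independent bits with mean $\frac12+\epsilon$ on $a$ and $\frac12$ elsewhere. Under $\Prob_0$ all are fair. The prior is uniform on the models $\Prob_a$, and each suboptimal action has regret at least $cm\epsilon(1-2m/d)$. Take
\[
\Lambda=k^{1-\eta},\qquad n=(1+2\eta)m^2T/d,\qquad 2\epsilon^2n=(1-2\eta)\log k,
\]
so that $\epsilon\to0$.

Let $E_a$ be the event that $a$ is selected at least $j=\lceil\eta mT/d\rceil$ times in $T$ periods. Before the $j$th selection, at most $(1+\eta)m^2T/d+(j-1)m\le n$ bits from components of $a$ have been observed. Only these bits contribute to the likelihood ratio of $\Prob_a$ against $\Prob_0$. Changing measure at the $j$th selection gives
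\[
\Prob_a(E_a)\le\Prob(\sigma\le n)+\Lambda\,\Prob_0(E_a).
\]
At most $T/j\le d/(\eta m)$ of the events $E_a$ occur together. By Fact \ref{f:walk}(ii),
\[
\frac1k\sum_a\Prob_a(E_a)\le o(1)+\frac{d}{\eta m}\,k^{-\eta}\longrightarrow0 .
\]
Outside $E_{A^*}$, the policy makes at least $(1-\eta m/d)T$ mistakes. Its regret is therefore at least
\[
(1-o(1))\,cm\epsilon T=(1-o(1))\sqrt{\frac{1-2\eta}{1+2\eta}}\;c\sqrt{\tfrac12dT\log k}.
\]
Letting $\eta\to0$ sufficiently slowly completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem[Audibert et al.(2014)]{audibert14} J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. {\it Mathematics of Operations Research}, 2014.

\bibitem[Auer et al.(2002)]{auer02} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. {\it SIAM Journal on Computing}, 2002.

\bibitem[Bubeck and Sellke(2020)]{bubeck20} S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. {\it ALT}, 2020.

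\bibitem[Chen et al.(2016)]{chen16} W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. {\it NeurIPS}, 2016.

\bibitem[Chen et al.(2024)]{chen24} H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. {\it ICML}, 2024.

\bibitem[Dong and Van Roy(2018)]{dong18} S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. {\it NeurIPS}, 2018.

\bibitem[Foster et al.(2022)]{foster22} D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. {\it NeurIPS}, 2022.

\bibitem[Gray(2011)]{gray11} R. Gray. {\it Entropy and Information Theory}. Springer, 2011.

\bibitem[Hadad et al.(2021)]{hadad21} V. Hadad, D. Hirshberg, R. Zhan, S. Wager, and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. {\it PNAS}, 2021.

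\bibitem[Hao and Lattimore(2022)]{hao22} B. Hao and T. Lattimore. Regret bounds for information-directed reinforcement learning. {\it NeurIPS}, 2022.

\bibitem[Lu et al.(2023)]{lu23} X. Lu, B. Van Roy, V. Dwaracherla, M. Ibrahimi, I. Osband, and Z. Wen. Reinforcement learning, bit by bit. {\it Foundations and Trends in Machine Learning}, 2023.

\bibitem[McDiarmid(1989)]{mcdiarmid89} C. McDiarmid. On the method of bounded differences. {\it Surveys in Combinatorics}, 1989.

\bibitem[Neu et al.(2022)]{neu22} G. Neu, J. Olkhovskaya, M. Papini, and L. Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. {\it NeurIPS}, 2022.

\bibitem[Russo and Van Roy(2014)]{rvr14} D. Russo and B. Van Roy. Learning to optimize via posterior sampling. {\it Mathematics of Operations Research}, 2014.

\bibitem[Russo and Van Roy(2016)]{rvr16} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. {\it Journal of Machine Learning Research}, 2016. arXiv:1403.5341.

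\bibitem[Russo and Van Roy(2018)]{rvr18} D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. {\it Operations Research}, 2018.

\bibitem[Russo and Van Roy(2022)]{rvr22} D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. {\it Mathematics of Operations Research}, 2022.

\bibitem[Russo and Zou(2016)]{russozou16} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. {\it AISTATS}, 2016.

\bibitem[Wang and Chen(2018)]{wang18} S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. {\it ICML}, 2018.

\bibitem[Xu(2026)]{xu26} Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

\end{thebibliography}
\end{document}
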